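\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}

\title{Noisy Gradient Descent on Deep Mean Field Networks\\ Can Follow Any Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent with weight decay and isotropic Gaussian noise for wide neural networks in the mean field scaling. With one hidden layer, the limit is the gradient flow of a convex free energy. We show that with two or more hidden layers its long-time behavior is essentially arbitrary. For the logistic activation, any such depth, any positive weight decay and any smooth vector field on a torus, at every small enough noise level there is an open set of finite training sets on which the predictions follow that vector field, to a prescribed accuracy, forever. In particular, training can oscillate indefinitely, can be chaotic, and can stay bounded away from the global minimum. The cause is that the noise on the weights between hidden layers averages out. Each first-layer neuron is then subject to two different temperatures, and this produces a force that is not a gradient.
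\end{abstract}

\section{Introduction}

Neural networks are trained by gradient methods on non-convex objectives, and a basic mathematical question is where training ends up. Mean field analysis approaches this question by letting the number of hidden units tend to infinity. For multi-layer networks such limits were derived by Sirignano and Spiliopoulos \cite{SS}, Ara\'ujo, Oliveira and Yukimura \cite{AOY}, and Nguyen and Pham \cite{NP}. The global optimality theorems of \cite{SS,NP} are conditional: they assume that the limit dynamics converge as $t\to\infty$.

For one hidden layer there is a standard way to remove this assumption. After weight decay and Gaussian noise are added, the limit is the gradient flow of a strictly convex free energy. Under regularity conditions it converges to the unique minimizer, however small the noise is \cite{MMN,HRSS,NWS,Chizat}. Remark 3.6 of \cite{SS} proposes, without proof, that regularization, or a suitable non-degenerate noise on every parameter, will likewise ensure convergence for deep networks. In this paper we show that the standard noise fails to do so, even in combination with weight decay, and that it can produce any finite-dimensional dynamics instead.

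We first describe the model. Hidden layer $\ell\in\{1,\dots,L\}$ is indexed by a probability space $\Omega_\ell$, with expectation $\E_\ell$. In a finite network $\Omega_\ell=\{1,\dots,N_\ell\}$ with the uniform measure, so $\E_\ell$ is a sum normalized by $1/N_\ell$. The parameters are $\Theta=(w,W^2,\dots,W^L,C)$, where $w:\Omega_1\to\R^d$, $W^\ell:\Omega_\ell\times\Omega_{\ell-1}\to\R$ and $C:\Omega_L\to\R$. The output $g(x)$ is given by
\begin{equation}\label{forward}
Z^1=w\cdot x,\qquad H^\ell=\sigma(Z^\ell),\qquad Z^\ell=\E_{\ell-1}[W^\ell H^{\ell-1}],\qquad g=\E_L[CH^L],
\end{equation}
and back-propagation by
\begin{equation}\label{backward}
V^L=C,\qquad D^\ell=V^\ell\sigma'(Z^\ell),\qquad V^{\ell-1}=\E_\ell[W^\ell D^\ell].
\end{equation}
Let $\|\Theta\|^2$ be the sum of the squared $L^2$ norms of the components. For a data distribution $\pi(dx,dy)$ and a weight decay $\lambda>0$, the objective is
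\[
\cE_\pi(\Theta)=\frac12\int(y-g(x))^2\,d\pi+\frac\lambda2\|\Theta\|^2 .
\]
Noisy stochastic gradient descent (SGD) with step $\eta$ and noise level $\tau$ is
\begin{equation}\label{sgd}
\begin{aligned}
\Theta_{k+1}&=\Theta_k+\eta\big(b(\Theta_k;x_k,y_k)-\lambda\Theta_k\big)+\sqrt{2\tau\eta}\,\xi_k,\\
b(\Theta;x,y)&=(y-g)\,\big(D^1x,\ D^2H^1,\ \dots,\ D^LH^{L-1},\ H^L\big).
\end{aligned}
\end{equation}
Here $(x_k,y_k)$ are independent samples from $\pi$, and $\xi_k$ has an independent standard Gaussian entry for each scalar parameter. For $\eta=1/N_1$ and $\lambda=\tau=0$, this is the algorithm of \cite{SS} with the learning rates identified there. For $L=1$ it is the usual mean field Langevin algorithm.

Our main result, Theorem \ref{main}, states that for every $L\ge2$ the infinite-width limit of \eqref{sgd} can be made to follow any smooth vector field for all time. Only the training set and the initial laws are designed. The activation is the logistic function, the weight decay is arbitrary, and the noise can be as weak as we like. Theorem \ref{ratchet} gives one data distribution on which, at all small noise levels, the predictions oscillate with fixed amplitude and the objective stays a fixed amount above its infimum.

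Several ingredients have precedents. That two temperatures create a torque is the principle of the Brownian gyrator \cite{FR}. Noise-induced motion along a manifold of minimizers was analyzed by Katzenberger \cite{Katz}, and Li, Wang and Arora \cite{LWA} gave an example in which a designed, state-dependent noise makes this motion a perpetual rotation. Chaudhari and Soatto \cite{CS} pointed out that anisotropic minibatch noise produces probability currents in the stationary law of SGD. In \eqref{sgd} the added noise is constant and isotropic, and it is the law itself that never becomes stationary. Periodic laws are known for McKean--Vlasov equations with non-gradient drift \cite{Sch}, and for mean field descent--ascent \cite{MP}. Here the drift is the gradient of a single objective. Asking which flows a class of equations can realize follows, among others, Tao \cite{Tao}. For a recent thermodynamic approach to positive results on deep networks, see \cite{Tsi}. We know of no earlier proof of non-convergence for the mean field limit of \eqref{sgd}.

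Section \ref{S2} states the limit and the main theorem. Section \ref{S3} gives the consequences for global convergence, and Section \ref{S4} explains the mechanism. The main theorem is proved in Sections \ref{S5} and \ref{S6}. Section \ref{S7} concludes, and the Appendix derives the infinite-width limit.

\section{Main Results}\label{S2}

The following conditions are in force throughout.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item $L\ge2$, $\lambda>0$ and $\sigma(z)=1/(1+e^{-z})$.
\item $\pi$ has compact support. A finite training set is identified with its empirical measure.
\item The initial weights are independent. Within each layer they have a common compactly supported law, which does not depend on the widths.
\end{itemize}
\end{assumption}

In the limit, a neuron is labeled by its own randomness, as in \cite{SS,NP}, which now includes a noise path. Let $\Omega_1$ carry the initial value $w_0$ and a $d$-dimensional Brownian motion $B$. Let $\Omega_L$ carry $C_0$ and a scalar Brownian motion $B'$. For $1<\ell<L$ let $\Omega_\ell$ be a single point. This reflects the collapse of the middle layers found without noise in \cite{AOY,NP}. With \eqref{forward}--\eqref{backward} and $r_t=y-g_t(x)$, consider
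\begin{equation}\label{limit}
\begin{aligned}
dw_t&=\Big(\int r_tD^1_t\,x\,d\pi-\lambda w_t\Big)dt+\sqrt{2\tau}\,dB_t,\\
dW^\ell_t&=\Big(\int r_tD^\ell_tH^{\ell-1}_t\,d\pi-\lambda W^\ell_t\Big)dt,\qquad 2\le\ell\le L,\\
dC_t&=\Big(\int r_tH^L_t\,d\pi-\lambda C_t\Big)dt+\sqrt{2\tau}\,dB'_t,
\end{aligned}
\end{equation}
where $W_0^\ell$ is the mean of the corresponding initial law. The output $g_t$ is deterministic.

\begin{lemma}\label{lln}
The system \eqref{limit} has a unique solution with $\|\Theta_t\|$ locally bounded. Let $g^N_k$ be the output of the finite network after $k$ steps of \eqref{sgd}. For every $x$ and $T<\infty$,
\[
\sup_{t\le T}\big|g^N_{\lfloor t/\eta\rfloor}(x)-g_t(x)\big|\to0\quad\text{in probability, as }\min_\ell N_\ell\to\infty\text{ and }\eta\to0 .
\]
\end{lemma}

The proof is in the Appendix. Observe that the noise on $W^2,\dots,W^L$ has disappeared from \eqref{limit}.

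A parameter $\Theta$ with constant components is a network of width one, which we write as a vector $m\in\R^{d+L}$. An initialization is \emph{$\delta$-close to $m$} if every component of $\Theta_0$ in \eqref{limit} is almost surely within $\delta$ of the corresponding component of $m$. For $W^2,\dots,W^L$ this restricts only the means of the initial laws.

We take $d=4n$ and identify $\R^d$ with $(\mathbb C^2)^n$. For $\theta\in\T^n=(\R/2\pi\mathbb Z)^n$, let $R_\theta$ multiply the $j$-th block by $e^{i\theta_j}$, and let $J_j=\partial_{\theta_j}R_\theta|_{\theta=0}$. The rotations act on inputs and on first-layer weights, and leave all other weights fixed. Given a width-one network $m^*$, put $m_\theta=R_\theta m^*$ and let $g^\theta$ be its output.

\begin{theorem}\label{main}
Let $n\ge2$. There is a width-one network $m^*$, whose outputs $g^\theta$, $\theta\in\T^n$, are pairwise distinct on the unit ball, with the following property. Let $F$ be any smooth vector field on $\T^{n-1}$ and let $\varepsilon>0$. Then there are constants $\kappa,\tau_0,t_0,K>0$ and a smooth map $X:\T^n\to\T^{n-1}$, uniformly within $\varepsilon$ of $\theta\mapsto(\theta_j-\theta_n)_{j<n}$, such that for every $\tau\in(0,\tau_0]$ the following holds on a nonempty open set of finite training sets.

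For every $\theta^\circ\in\T^n$ and every initialization that is $\sqrt\tau$-close to $m_{\theta^\circ}$, there is a $C^1$ path $\theta_t$, within $K\sqrt\tau$ of $\theta^\circ$ for $t\le t_0$, such that
\begin{align}
\sup_{|x|\le1}\big|g_t(x)-g^{\theta_t}(x)\big|&\le K\sqrt\tau&&\text{for all }t\ge0,\label{close}\\
\Big|\frac1{\kappa\tau}\frac{d}{dt}X(\theta_t)-F\big(X(\theta_t)\big)\Big|&\le\varepsilon&&\text{for all }t\ge t_0.\label{follow}
\end{align}
\end{theorem}

By \eqref{close}, the predictions stay near a fixed torus of functions, and $\theta_t$ is their position on it. By \eqref{follow}, $n-1$ coordinates of this position solve $\dot X=F(X)$ up to $\varepsilon$, in the time variable $\kappa\tau t$. Both estimates hold on an unbounded time interval. Any smooth vector field on a compact subset of Euclidean space is covered, after rescaling the set and placing it in a torus.

\section{On global convergence}\label{S3}

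Failure of convergence and of optimality does not require the data to be adapted to the noise level.

\begin{theorem}\label{ratchet}
Let $n=1$, so that $d=4$. There are a compactly supported distribution $\pi_0$, a width-one network $m^*$ with pairwise distinct outputs $g^\theta$, and constants $\omega\neq0$ and $\delta,\tau_0,K>0$ with the following property. For $\pi=\pi_0$, every $\tau\in(0,\tau_0]$ and every initialization that is $\delta$-close to $m^*$, there is a path $\theta_t$ such that, for all large $t$,
\[
\sup_{|x|\le1}|g_t(x)-g^{\theta_t}(x)|\le K\sqrt\tau,\qquad|\dot\theta_t-\omega\tau|\le K\tau^{3/2},\qquad \cE_\pi(\Theta_t)\ge\inf\cE_\pi+\delta .
\]
Neither the predictions nor the law of $w_t$ converge. The same holds for every $\pi$, including every finite training set, that is supported in a fixed large ball and lies within $1$-Wasserstein distance $\tau^2$ of $\pi_0$.
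\end{theorem}

\begin{remark}
Along these solutions $|\frac d{dt}\E_1w_t|$ is eventually bounded below. Hence there is no free energy that is bounded below and decreases at a rate of at least $c|\frac d{dt}\E_1w_t|^2$ with $c>0$. Such a functional exists when $L=1$ (the objective plus an entropy term) and when $\tau=0$ (the objective itself). The effect needs both depth and noise.
\end{remark}

\begin{proof}[Proof of Theorem \ref{ratchet}]
Take $\pi_0$ and $m^*$ from Proposition \ref{design}, and apply Proposition \ref{slow} with $\alpha=0$. The function $\theta\mapsto\cE_{\pi_0}(m_\theta)$ is constant, so $\partial_\theta\cE_\pi(m_\theta)=O(\tau^2)$. This gives the first two estimates. The third holds because $\cE_\pi(\Theta_t)=\cE_{\pi_0}(m^*)+O(\sqrt\tau)$ and $m^*$ is not a global minimizer. Finally, $\theta_t$ passes through every angle infinitely often, while $w_t$ stays within $K\sqrt\tau$ in $L^2$ of the rotation by $\theta_t$ of a fixed nonzero vector.
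\end{proof}

Theorem \ref{main} also yields chaos in the sense of symbolic dynamics.

\begin{corollary}
Let $n=4$. One can choose $F$, $\varepsilon$ and two disjoint compact subsets $Q_0,Q_1$ of the section $\{X_3=0\}\subset\T^3$ so that the following holds for all small $\tau$ and the training sets of Theorem \ref{main}. For every binary sequence $i_1,i_2,\dots$ there is an initialization for which the successive crossings of the section by $X(\theta_t)$ lie in $Q_{i_1},Q_{i_2},\dots$.
\end{corollary}

\begin{proof}
Choose $F$ with $F_3=1$ whose return map is a Smale horseshoe on a square $Q$. Thus $Q$ contains two disjoint vertical strips $Q_0,Q_1$. The image of each lies strictly between the horizontal lines bounding $Q$, and its two vertical sides are sent strictly to opposite sides of $Q$. Call a path \emph{crossing} if it stays between these lines and joins the two vertical sides of $Q$.

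By translating the initial laws, choose a continuous one-parameter family of initializations whose first hits of the section form a crossing path. All later hits depend continuously on the parameter. This follows from transversality and the continuous dependence in Appendix \ref{A1}, since $\theta_t$ is a smooth function of $\E_1w_t$ (Section \ref{S5}). On a compact subinterval of parameters, the first hits lie in $Q_{i_1}$ and join its vertical sides. For small $\varepsilon$, \eqref{follow} shows that the second hits on this subinterval again form a crossing path. Iterate and intersect the nested intervals.
\end{proof}

\section{Discussion of the limiting results}\label{S4}

\subsection{Why depth creates two temperatures}

In \eqref{sgd} a first-layer weight has learning rate $N_1\eta$ and a weight in $W^2$ has learning rate $N_1N_2\eta$. As \cite{SS} explains, this disparity is needed for both layers to train. The same noise therefore corresponds to temperature $\tau/N_1$ in the first case and $\tau/(N_1N_2)$ in the second.

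Changing the noise on $W^2,\dots,W^L$ by constant factors does not help. The proof of Lemma \ref{lln} then gives the same limit, so our theorems are unchanged. Equal temperatures would require a noise variance that grows with the width. The hidden weights would then have no limiting distribution, which is outside the framework of \cite{SS}.

\subsection{From a circulating neuron to a rotating network}

A first-layer neuron has a noisy incoming weight $w$ and a noiseless mean outgoing weight $u$. Its fluctuations therefore circulate. If the data are rotation invariant, the total angular momentum of the drift vanishes (see \eqref{noether}), so the mean weight must turn in the opposite direction. This gives a clock, and a small amount of additional data lets the clock drive any chosen vector field.

The main difficulty is to make this last forever. Gaussian noise eventually brings neurons everywhere, and a second potential well would slowly collect them. We therefore need each individual neuron to see exactly one critical point, although the network as a whole has a torus of local minimizers. We achieve this by making the second-layer weights large. They amplify the collective effect of the first layer much more than the force on any one neuron.

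\subsection{Scope}

The theorems rule out a convergence theory valid for all data, such as the one available for $L=1$. They do not say that oscillation is typical. Our data depend on $\lambda$ and $L$ and have large labels, and the initial laws are localized. As in the basic model of \cite{SS}, the inputs have no constant coordinate.

\section{Proof of Theorem \ref{main}: characterization of the slow motion}\label{S5}

\subsection{Stable orbits}

Let $\pi_0$ be compactly supported and invariant under $(x,y)\mapsto(R_\theta x,y)$, and write $\cE_0=\cE_{\pi_0}$ for the objective on width-one networks. A subscript $m$ denotes a quantity computed in the width-one network $m$. In that network, a single neuron $p=(w,u)$ of the first layer and a single neuron $q=(v,C)$ of the last layer see the potentials
\begin{equation}\label{pot}
\begin{aligned}
P_1(p;m)&=\tfrac\lambda2|p|^2-u\,\varphi(w),&\varphi(w)&=\int r_mD^2_m\,\sigma(w\cdot x)\,d\pi_0,\\
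P_2(q;m)&=\tfrac\lambda2|q|^2-C\,\psi(v),&\psi(v)&=\int r_m\,\sigma(vH_m^{L-1})\,d\pi_0 .
\end{aligned}
\end{equation}
When $p$ is the pair $(w,W^2)$ of $m$ and $q$ is its pair $(W^L,C)$, the gradients of $P_1,P_2$ equal the corresponding components of $\nabla\cE_0(m)$.

Let $m^*$ have first-layer weight $w^*=(w^\circ,\dots,w^\circ)$ with $0\neq w^\circ\in\mathbb C^2$. We call its orbit $\mathcal M=\{m_\theta\}$ \emph{stable} if:
\begin{itemize}
\item[(S1)] $\nabla\cE_0(m^*)=0$, and $\nabla^2\cE_0(m^*)$ is positive definite on the normal space of $\mathcal M$;
\item[(S2)] each of $P_1(\cdot\,;m^*)$ and $P_2(\cdot\,;m^*)$ has exactly one critical point, and its Hessian there is positive definite.
\end{itemize}
These critical points $p^*,q^*$ are then components of $m^*$. Let $A=\nabla^2P_1(p^*;m^*)$, and let $\Pi$ be the projection of $\R^{d+1}$ onto the $w$ coordinates. Extend $J_j$ by zero to the $u$ coordinate. Define the matrix $\Sigma^*$ and the \emph{torques} $\cT_j$ by
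\begin{equation}\label{torque}
A\Sigma^*+\Sigma^*A=2\Pi,\qquad \cT_j=-\tr(J_jA\Sigma^*).
\end{equation}

Fix a closed centered ball $\mathcal B\subset\R^{d+1}$ of radius at least $1$, with the support of $\pi_0$ in its interior. Call a distribution $\pi$ on $\mathcal B$ \emph{admissible} if it is within $1$-Wasserstein distance $\tau^2$ of $(1-\alpha\tau)\pi_0+\alpha\tau\pi_1$, for some $\alpha\in[0,1]$ and some distribution $\pi_1$ on $\mathcal B$. Then
\begin{equation}\label{adm}
\Big|\int f\,d(\pi-\pi_0)\Big|\le2\tau\sup_{\mathcal B}|f|+\tau^2\operatorname{Lip}_{\mathcal B}(f).
\end{equation}

\begin{proposition}\label{slow}
Let the orbit of $m^*$ be stable. There are $\delta_0,\tau_0,c,K>0$ with the following property. If $\tau\le\tau_0$, $\pi$ is admissible, and the initialization is $\delta$-close to some $m_{\theta^\circ}$ with $\delta\le\delta_0$, then there are a $C^1$ path $\theta_t$ with $|\theta_0-\theta^\circ|\le K\delta$ and a time $t_1$ such that, for all $t\ge t_1$,
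\begin{gather}
\|\Theta_t-m_{\theta_t}\|+\sup_{|x|\le1}|g_t(x)-g^{\theta_t}(x)|\le K\sqrt\tau,\label{near}\\
\Big|\,|w^\circ|^2\dot\theta_{t,j}-\tau\cT_j+\partial_{\theta_j}\cE_\pi(m_\theta)\big|_{\theta=\theta_t}\Big|\le K\big(\tau^{3/2}+\tau e^{-c(t-t_1)}\big).\label{phase}
\end{gather}
If $\delta\le\sqrt\tau$, one can take $t_1=0$.
\end{proposition}

The rest of this section is the proof. The constants $c$ and $K$ may change from line to line, but do not depend on $t$, $\tau$, $\delta$ or $\pi$.

\subsection{A priori bounds}

Let $m_t$ be the vector of means of the components of $\Theta_t$, and let $\bar w_t=\E_1w_t$. Near $\mathcal M$, let $m_{\theta_t}$ be the point of $\mathcal M$ closest to $m_t$. Explicitly, $\theta_{t,j}$ is the argument of the Hermitian product of the $j$-th block of $\bar w_t$ with $w^\circ$. Put
\[
u=\E_2W^2,\qquad v=\E_{L-1}W^L,\qquad p=(w,u),\qquad q=(v,C),\qquad\tilde p_t=R_{-\theta_t}p_t .
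\]
Thus $p$ is a random variable on $\Omega_1$ and $q$ is one on $\Omega_L$. Writing $\|\cdot\|_a$ for $L^a$ norms, define
\begin{gather*}
\rho_t=|m_t-m_{\theta_t}|,\qquad s_t=\|\tilde p_t-p^*\|_8+\|q_t-q^*\|_8,\\
\bar s_t=\int_0^te^{-\lambda(t-t')}s_{t'}\,dt',\qquad \epsilon_t=(s_t+\bar s_t)^2+\tau .
\end{gather*}
Then $\rho_0+s_0\le K\delta$. We work before the first time $T$ at which the continuous function $\rho_t+s_t$ reaches a small constant $c_0$. The constants below remain valid if $c_0$ is decreased.

Since $|g|\le\E_L|C|\le K$, the residual $r$ is bounded. Let
\[
O_t=\sqrt{2\tau}\int_0^te^{-\lambda(t-t')}dB'_{t'},\qquad \Lambda_t=1+|O_t|+\int_0^te^{-\lambda(t-t')}|O_{t'}|\,dt' .
\]
Every moment of $\Lambda_t$ is bounded uniformly in $t$. Variation of constants in \eqref{limit} gives
\[
|C_t|+|W_t^L|\le K\Lambda_t,\qquad|u_t|\le K .
\]
The second bound uses that $\E_2D^2$ is bounded. This holds because $q$ is bounded in $L^2$ and the weights $W^\ell$ with $2<\ell<L$ are components of $m_t$.

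If $L\ge3$, then $W^2=u$ and $W^L=v$. If $L=2$, write $W^2=u+v-\bar W+Y$, where $\bar W$ is the mean of $W^2$. Then $\E_1Y=\E_2Y=0$, $Y_0=0$ and
\[
\dot Y=\int r\,(D^2-\E_2D^2)(H^1-\E_1H^1)\,d\pi-\lambda Y .
\]
We have $|D^2|\le K\Lambda$ and $\|H^1-\E_1H^1\|_8\le Ks$. Minkowski's inequality therefore gives
\begin{equation}\label{Y}
\big\|\,\|Y_t\|_{L^8(\Omega_1)}\big\|_{L^{16}(\Omega_2)}\le K\bar s_t .
\end{equation}

\subsection{Equations for single neurons and for the mean}

The following estimates are uniform over inputs in $\mathcal B$, and $m=m_t$. We use repeatedly that, in a Taylor expansion about the mean, the linear term has expectation zero.

This gives $\E_1H^1=H^1_m+O(s^2)$ and, for $L\ge3$, $Z^2=\E_1[u\sigma(w\cdot x)]=Z^2_m+O(s^2)$. Hence $\E_\ell H^\ell=H^\ell_m+O(s^2)$ for all $\ell<L$. For $L\ge3$ we have $Z^L=vH^{L-1}$. For $L=2$ we have
\[
Z^2=v\,\E_1H^1+\E_1\big[(u-\bar W+Y)(H^1-\E_1H^1)\big].
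\]
In both cases, by $|v|\le K\Lambda$ and \eqref{Y}, $\|Z^L-vH_m^{L-1}\|_{16}\le K\epsilon$. By H\"older's inequality,
\[
\|H^L-\sigma(vH_m^{L-1})\|_8+\|D^L-C\sigma'(vH_m^{L-1})\|_8\le K\epsilon .
\]
Averaging over $\Omega_L$ and back-propagating, we obtain
\begin{equation}\label{fields}
g=g_m+O(\epsilon),\qquad \E_\ell D^\ell=D^\ell_m+O(\epsilon)\quad(2\le\ell\le L),\qquad\|V^1-uD_m^2\|_8\le K\epsilon .
\end{equation}
For $L=2$ the last estimate follows from $V^1=u\,\E_2D^2+\E_2[(v-\bar W+Y)(D^2-\E_2D^2)]$ and $\|D^2-\E_2D^2\|_2\le K(s+\epsilon)$.

Insert these estimates in \eqref{limit}. As functions of $(x,y)$, the resulting integrands have supremum and Lipschitz constant at most $K(1+|w|)$ for $p$, and at most $K\Lambda^2$ for $q$. By \eqref{adm}, replacing $\pi$ by $\pi_0$ costs $O(\tau)$ in $L^8$. Thus, with errors measured in $L^8$,
\begin{equation}\label{drifts}
\text{drift of }p=-\nabla P_1(p;m)+O(\epsilon),\qquad\text{drift of }q=-\nabla P_2(q;m)+O(\epsilon).
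\end{equation}
Take expectations and expand about the means once more. Together with \eqref{fields} for the middle weights, this gives $\dot m=-\nabla\cE_0(m)+O(\epsilon)$. The vector $m-m_\theta$ is normal to $\mathcal M$, so (S1) implies
\begin{equation}\label{rho}
|\dot m|+|\dot\theta|\le K(\rho+\epsilon),\qquad\frac d{dt}\rho^2\le-c\rho^2+K\epsilon^2 .
\end{equation}

Replacing $m$ by $m_\theta$ in \eqref{drifts} costs $O(\rho)$. Passing to the rotating frame costs $O(|\dot\theta|)$. By the invariance of $\pi_0$,
\begin{equation}\label{ptilde}
d\tilde p=\big(-\nabla P_1(\tilde p;m^*)+\Upsilon\big)dt+\sqrt{2\tau}\,(d\tilde B,0),\qquad\|\Upsilon\|_8\le K(\rho+\epsilon).
\end{equation}
Here $\tilde B$ is a Brownian motion, because $\theta_t$ is deterministic. The same equation holds for $q$, with the potential $P_2(\cdot\,;m^*)$ and with noise on $C$.

\subsection{Bounds for all time}

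Let $P=P_1(\cdot\,;m^*)-P_1(p^*;m^*)$. Since $\varphi$ and $\nabla\varphi$ are bounded,
\[
\lambda|u|\le|\partial_uP|+K,\qquad\lambda|w|\le|\nabla_wP|+K|u| .
\]
So $P$ and $|\nabla P|^2$ are comparable to $|p|^2$ at infinity. By (S2), both are comparable to $|p-p^*|^2$ on the whole space. Also $|\Delta_wP|\le K$ along the solution, since $u$ is bounded. It\^o's formula and Young's inequality give
\[
\frac d{dt}\E_1P(\tilde p)^4\le\E_1\big[-cP^4+KP^{7/2}|\Upsilon|+K\tau P^3\big]\le-c\,\E_1P^4+K\big((\rho+\epsilon)^8+\tau^4\big).
\]
The potential $P_2$ has the same form and satisfies the same inequality.

Let $s^*=\sup_{t<T}s_t$. These inequalities and \eqref{rho} yield
\[
\sup_{t<T}\rho_t\le K\big(\delta+\tau+(s^*)^2\big),\qquad s^*\le K\big(\delta+\sqrt\tau+(s^*)^2\big).
\]
Choose $c_0$ with $Kc_0\le1/2$. Then $\rho+s\le K(\delta+\sqrt\tau)$ on $[0,T)$, so $T=\infty$ if $\delta_0$ and $\tau_0$ are small. The same two inequalities hold with upper limits as $t\to\infty$ in place of suprema, and without $\delta$. Therefore $\rho+s+\bar s\le K\sqrt\tau$ from some time $t_1$ on, with $t_1=0$ if $\delta\le\sqrt\tau$. Together with \eqref{Y} and \eqref{fields}, this proves \eqref{near}.

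For $t\ge t_1$ we now have $\epsilon\le K\tau$, and \eqref{rho} gives
\begin{equation}\label{small}
\sqrt\tau\,(\rho_t+\epsilon_t)\le K\varpi_t,\qquad\varpi_t:=\tau^{3/2}+\tau e^{-c(t-t_1)} .
\end{equation}

\subsection{The angular velocity}

We have $|\nabla P(p)-A(p-p^*)|\le K|p-p^*|^2$ on the whole space. By \eqref{ptilde} and \eqref{small}, the covariance $\Sigma_t$ of $\tilde p_t$ satisfies $\dot\Sigma=-A\Sigma-\Sigma A+2\tau\Pi+O(\varpi)$, and $\Sigma_{t_1}=O(\tau)$. After decreasing $c$,
\begin{equation}\label{cov}
\Sigma_t=\tau\Sigma^*+O(\varpi_t).
\end{equation}

Let $\beta=\int rD^1x\,d\pi-\lambda w$ be the drift of $w$. Since $\E_1[D^1w]=\nabla_xg$ and $J_j$ is antisymmetric,
\begin{equation}\label{noether}
\E_1[J_jw\cdot\beta]=\int f[g_t]\,d\pi,\qquad f[g](x,y):=-(y-g(x))\,\nabla g(x)\cdot J_jx .
\end{equation}
For every smooth $g$, the function $f[g]$ is the derivative of $\frac12(y-g(R_\theta x))^2$ in $\theta_j$ at $\theta=0$. Hence $\int f[g]\,d\pi_0=0$.

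The a priori bounds show that $g_t$ has bounded first and second derivatives in $x$. So $f[g_t]-f[g^{\theta_t}]$ is $K$-Lipschitz on $\mathcal B$. By \eqref{fields} it is also $O(\sqrt\tau)$ there. Applying \eqref{adm} to it gives
\[
\E_1[J_jw\cdot\beta]=\int f[g^{\theta}]\,d\pi+O(\tau^{3/2})=-\partial_{\theta_j}\cE_\pi(m_\theta)+O(\tau^{3/2}).
\]

We now split the left side into the contributions of the mean and of the fluctuations. By \eqref{drifts}, $R_{-\theta}\beta$ is the $w$ component of $-A(\tilde p-p^*)$, up to $O(\rho+\epsilon)$ in $L^2$. Using \eqref{small} and \eqref{cov},
\[
\E_1[J_jw\cdot\beta]=J_j\bar w\cdot\dot{\bar w}+\tr(J_jA\Sigma_t)+O(\varpi)=J_j\bar w\cdot\dot{\bar w}-\tau\cT_j+O(\varpi).
\]
Finally, differentiating the relation $\bar w\cdot J_jR_\theta w^*=0$ gives
\[
|w^\circ|^2\dot\theta_j=J_j\bar w\cdot\dot{\bar w}+O\big(\rho(\rho+\epsilon)\big).
\]
The last three displays prove \eqref{phase}. \qed

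\section{Proof of Theorem \ref{main}: construction of the data}\label{S6}

\begin{proposition}\label{design}
For every $n\ge1$ there are an invariant, compactly supported $\pi_0$ and a width-one network $m^*$ with a stable orbit such that $\cT_1=\dots=\cT_n\ne0$. The weights $W^2,\dots,W^L,C$ of $m^*$ are positive, and $m^*$ is not a global minimizer of $\cE_0$.
\end{proposition}

We prove this in Sections \ref{S61}--\ref{S64}. The construction has three ingredients, chosen in this order: a signed measure $\nu$, a large number $W$, and a small number $\gamma$. Within this section we write the upper weights of a width-one network as $a=(W_2,\dots,W_{L+1})$, with $W_{L+1}=C$. Its output and its signal $D^2$ depend on the input only through $z=w\cdot x$. We denote them by $G_a(z)$ and $D_a(z)$, so that $G_a'=W_2\sigma'D_a$.

\subsection{One data point fixes the upper layers}\label{S61}

At the input $x=0$ the pre-activations are $z_2=W_2/2$ and $z_{\ell+1}=W_{\ell+1}\sigma(z_\ell)$, and the output is $g=z_{L+1}$. Let $\mu(z)=z(1-\sigma(z))$. This function lies in $(0,\frac12)$ for $z>0$ and decreases on $[2,\infty)$. Given $W>4$, define $a^\circ$ and $y_0$ by
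\[
W_2=W,\qquad W_{\ell+1}=W_\ell/\sqrt{\mu(z_\ell)}\quad(2\le\ell\le L),\qquad y_0=g+\lambda C^2/g .
\]
Then $z_\ell\ge W_\ell/2\ge W/2$. Put $D_0=D_{a^\circ}(0)$ and $\cE^\circ(a)=\frac12(y_0-G_a(0))^2+\frac\lambda2|a|^2$.

\begin{lemma}\label{base}
\leavevmode
\begin{itemize}
\item[(i)] $a^\circ$ is a critical point of $\cE^\circ$ with positive definite Hessian.
\item[(ii)] For any $r,h>0$, the function $\frac\lambda2(v^2+C^2)-Cr\sigma(vh)$ has exactly one critical point, and its Hessian there is positive definite.
\item[(iii)] As $W\to\infty$, $\mathcal D_W(s):=D_{a^\circ}(4s/W)/D_0$ converges to $e^{-s}$, with all derivatives, on compact sets.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use the coordinates $\log W_\ell$. The derivative of $\log\sigma(e^s)$ is $\mu(e^s)$. So near $a^\circ$ the function $\log g$ is built from sums and increasing concave maps, and is concave. Its gradient at $a^\circ$ has entries $\iota_\ell=\prod_{j=\ell}^L\mu(z_j)=W_\ell^2/C^2$. Since $(y_0-g)g=\lambda C^2$, the point is critical. By the Cauchy--Schwarz inequality, the Hessian of $\cE^\circ$ in a direction $\xi$ is at least
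\[
\lambda C^2\Big(2\sum\iota_\ell\xi_\ell^2-\big(\sum\iota_\ell\xi_\ell\big)^2\Big)\ge\lambda C^2\Big(2-\sum\iota_\ell\Big)\sum\iota_\ell\xi_\ell^2 .
\]
This is positive, because $\mu<\frac12$ implies $\sum\iota_\ell<2$.

(ii) Minimize over $C$, in which the function is a strictly convex quadratic. With $z=vh$, the derivative of the reduced function is a positive multiple of $z-c\,\sigma(z)\sigma'(z)$ for some $c>0$. It is negative for $z\le0$. For $z>0$, the logarithmic derivative of $\sigma\sigma'/z$ is $2-3\sigma(z)-1/z$. This is negative, as one sees by treating $z\ge\log2$ and $z<\log2$ separately. So the derivative of the reduced function has exactly one zero, and crosses it with positive slope.

(iii) Let $z_\ell(s)$ be the pre-activations when $w\cdot x=4s/W$. Then $\mathcal D_W(s)=\prod_{\ell=2}^L\sigma'(z_\ell(s))/\sigma'(z_\ell(0))$. All limits below hold with all derivatives on compact sets. We have $\sigma'(z+\xi)/\sigma'(z)\to e^{-\xi}$ as $z\to\infty$, and $z_2(s)-z_2(0)\to s$. Moreover $z_{\ell+1}'=W_{\ell+1}\sigma'(z_\ell)z_\ell'$ and
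\[
W_{\ell+1}\sigma'(z_\ell(0))\le2\sqrt{\mu(z_\ell(0))}\to0 .
\]
By induction, $z_\ell(s)-z_\ell(0)\to0$ for $\ell\ge3$.
\end{proof}

\subsection{A potential without mirror symmetry}

Let $J$ be multiplication by $i$ on $\mathbb C^2=\R^4$. Consider functions $\Psi$ on the ball $\{|\zeta|\le3\}$ that are invariant under $\zeta\mapsto e^{i\theta}\zeta$. Call $\Psi$ \emph{chiral} if it has a critical point $\zeta=(\zeta^1,\zeta^2)$ in the open ball, with $\zeta^1>0$, such that:
\begin{itemize}
\item the Hessian at $\zeta$ is positive definite on the slice $\{\operatorname{Im}\zeta^1=0\}$;
\item $\Psi(2,-i)<\Psi(\zeta)$;
\item the symmetric matrix $\Gamma=\nabla^3\Psi(\zeta)[\zeta,\cdot,\cdot]$ satisfies $\chi:=\Gamma J\zeta\cdot\Gamma\zeta\neq0$.
\end{itemize}
The slice is transversal to the orbits near $\zeta$, so critical points within the slice are critical. By the implicit function theorem, being chiral is a $C^3$-open condition on invariant functions.

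An example is the polynomial
\[
\Psi^\circ=\varrho^2+|\zeta^2|^2+\varrho\operatorname{Re}(\overline{\zeta^1}\zeta^2)+\varrho^2\operatorname{Im}(\overline{\zeta^1}\zeta^2),\qquad\varrho=|\zeta^1|^2-1,
\]
at the point $(1,0)$. In the coordinates $\zeta^1=1+s_1+is_2$, $\zeta^2=s_3+is_4$, its expansion to third order is
\[
\big(4s_1^2+2s_1s_3+s_3^2+s_4^2\big)+\big(4s_1^3+4s_1s_2^2+3s_1^2s_3+s_2^2s_3+2s_1s_2s_4+4s_1^2s_4\big).
\]
The quadratic part is positive definite on $\{s_2=0\}$. The cubic part gives $\Gamma\zeta=(24,0,6,8)$ and $\Gamma J\zeta=(0,8,0,2)$, so $\chi=16$. Also $\Psi^\circ(2,-i)=-8<0$.

Monomials in $\zeta$ are derivatives of $e^{-\zeta\cdot x}$ in $x$ at $x=0$, up to sign. So $\Psi^\circ-\frac12|\zeta|^2$ is a $C^3$ limit of finite linear combinations of these exponentials. Averaging a good approximation over the circle, we obtain a finite, compactly supported, rotation-invariant signed measure $\nu$ on $\mathbb C^2$ such that
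\begin{equation}\label{Psi}
\Psi(\zeta)=\tfrac12|\zeta|^2+\int e^{-\zeta\cdot x}\,\nu(dx)
\end{equation}
is chiral. We fix $\nu$, and let $\zeta$, $\Gamma$ and $\chi$ refer to this $\Psi$.

\subsection{The distribution $\pi_0$ and stability of the orbit}

Let $\|\nu\|$ be the total mass of $|\nu|$. Define $\pi_0$ as follows. With probability $1-n\gamma^3$, the sample is $(0,y_0)$. For each $j\le n$, with probability $\gamma^3$, draw $x$ from $|\nu|/\|\nu\|$ and take
\[
\text{input: }\ \frac{4x}{\gamma W}\ \text{ in block $j$ and zero elsewhere},\qquad\text{label: }\ \frac{\lambda\|\nu\|}{\gamma D_0}\,\frac{d\nu}{d|\nu|}(x).
\]
This distribution is invariant. Write $w=\gamma(\zeta_1,\dots,\zeta_n)$ with $\zeta_j\in\mathbb C^2$. Up to an additive constant,
\begin{equation}\label{E0}
\cE_0=\cE^\circ(a)+\lambda\gamma^2\sum_j\Psi_a(\zeta_j)+\gamma^3\mathcal R,\qquad
\Psi_a(\zeta')=\tfrac12|\zeta'|^2-\frac1{D_0}\int G_a\Big(\frac{4\zeta'\cdot x}W\Big)\nu(dx),
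\end{equation}
where $\mathcal R$ is a smooth function of $(a,\zeta_1,\dots,\zeta_n)$ that does not depend on $\gamma$.

The derivative of $G_{a^\circ}(4s/W)/D_0$ is $4\sigma'(4s/W)\mathcal D_W(s)$, which tends to $e^{-s}$. So $\Psi_{a^\circ}\to\Psi$ in $C^3$, modulo constants, as $W\to\infty$. For large $W$ the function $\Psi_{a^\circ}$ is therefore chiral, with a critical point $\zeta_W\to\zeta$.

\emph{Condition (S1).} Restrict each $\zeta_j$ to the slice and consider the equations $\nabla_a\cE_0=0$ and $\gamma^{-2}\nabla_{\zeta_j}\cE_0=0$. They are smooth in $\gamma$. At $\gamma=0$ they have the solution $(a^\circ,\zeta_W,\dots,\zeta_W)$, with an invertible block-triangular Jacobian. For small $\gamma$ we obtain a critical point $m^*$. Its blocks are equal, by local uniqueness and permutation symmetry.

In the original variables $(a,w)$, the Hessian of $\cE_0$ at $m^*$ converges as $\gamma\to0$ to the block-diagonal matrix with blocks $\nabla^2\cE^\circ(a^\circ)$ and $\lambda\nabla^2\Psi_{a^\circ}(\zeta_W)$. So it is positive definite on the product of the slices. It annihilates the tangent space of the orbit, and (S1) follows. The upper weights are close to $a^\circ$, hence positive. Replacing $\zeta_1$ by $(2,-i)$ lowers \eqref{E0}, so $m^*$ is not a global minimizer.

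\emph{Condition (S2) for $P_2$.} As $\gamma\to0$, the function $\psi$ in \eqref{pot} converges in $C^2_{\rm loc}$ to $r\sigma(vh)$. Here $r>0$ and $h>0$ are the residual and the activation $H^{L-1}$ of $a^\circ$ at $(0,y_0)$. Also $\psi$ and $\psi'$ stay uniformly bounded, so all critical points of $P_2$ lie in a fixed compact set. The conclusion of Lemma \ref{base}(ii) therefore persists for small $\gamma$.

\emph{Condition (S2) for $P_1$.} By the definition of $\pi_0$,
\begin{equation}\label{phi}
\varphi(w)=\varphi_0+\lambda\gamma^2\sum_j\int\sigma\Big(\frac{4w_j\cdot x}{\gamma W}\Big)\nu_\gamma(dx),
\end{equation}
where $w_j$ is the $j$-th block of $w$. As $\gamma\to0$, the signed measure $\nu_\gamma$ converges in total variation to $\mathcal D_W(\zeta_W\cdot x)\nu(dx)$. The constant $\varphi_0$ converges to $\frac12rD_0$, which equals $\lambda W$ because $a^\circ$ is critical. Hence, uniformly on $\R^d$,
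\[
\varphi\to\lambda W,\qquad\nabla\varphi\to0,\qquad\limsup_{\gamma\to0}\|\nabla^2\varphi\|\le K\lambda/W^2,
\]
with $K$ independent of $W$. Minimizing $P_1$ over $u$ leaves $\frac\lambda2|w|^2-\varphi^2/(2\lambda)$. The Hessian of this function is at least $\lambda(1-K/W-o(1))$ everywhere. This proves (S2) when $W$ is large and then $\gamma$ is small.

\subsection{The torque is not zero}\label{S64}

Write $p^*=(w^*,u^*)$. Since $u^*\nabla\varphi(w^*)=\lambda w^*$,
\[
A=\lambda\begin{pmatrix}I-S&-\mathsf b\\-\mathsf b^\top&1\end{pmatrix},\qquad S=\frac{u^*}\lambda\nabla^2\varphi(w^*),\qquad\mathsf b=\frac{w^*}{u^*}.
\]
Scaling $A$ does not change \eqref{torque}, so we drop the factor $\lambda$. Let $\Sigma'=A^{-1}-\Sigma^*$. Then $A\Sigma'+\Sigma'A=2(I-\Pi)$, and $\cT_j=\tr(J_jA\Sigma')$ because $\tr J_j=0$. In block form,
\[
\Sigma'=\begin{pmatrix}\mathsf N&\mathsf c\\\mathsf c^\top&1+\mathsf b\cdot\mathsf c\end{pmatrix},\qquad
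\begin{aligned}
(2I-S)\mathsf c&=(1+\mathsf b\cdot\mathsf c)\mathsf b+\mathsf N\mathsf b,\\
2\mathsf N-S\mathsf N-\mathsf NS&=\mathsf b\mathsf c^\top+\mathsf c\mathsf b^\top,
\end{aligned}
\]
and $\cT_j=-\tr(J_jS\mathsf N)-J_j\mathsf b\cdot\mathsf c$. For small $S$ and $\mathsf b$ the equations give
\begin{align*}
\mathsf c&=\tfrac12\mathsf b+\tfrac14S\mathsf b+\tfrac18S^2\mathsf b+O(\|S\|^3|\mathsf b|+|\mathsf b|^3),\\
\mathsf N&=\tfrac12\mathsf b\mathsf b^\top+\tfrac38\big(S\mathsf b\mathsf b^\top+\mathsf b\mathsf b^\top S\big)+O(\|S\|^2|\mathsf b|^2+|\mathsf b|^4).
\end{align*}
Therefore
\begin{equation}\label{Texp}
\cT_j=\tfrac14J_j\mathsf b\cdot S\mathsf b+\tfrac14SJ_j\mathsf b\cdot S\mathsf b+O(\|S\|^3|\mathsf b|^2+|\mathsf b|^4).
\end{equation}

The first term vanishes exactly. By \eqref{pot} it has the form $\int\partial_zf(w^*\cdot x,y)\,(J_jw^*\cdot x)\,d\pi_0$ for a smooth function $f(z,y)$. This is a derivative of $\theta\mapsto\int f(R_\theta w^*\cdot x,y)\,d\pi_0$, which is constant.

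For the second term, let $\gamma\to0$. Each block of $\mathsf b/\gamma$ tends to $\zeta_W/W$. By \eqref{phi}, $S$ is block diagonal, and each block tends to
\[
S_W=\frac{16}W\int\sigma''\Big(\frac{4\zeta_W\cdot x}W\Big)\mathcal D_W(\zeta_W\cdot x)\,xx^\top\nu(dx).
\]
Since $\sigma''(z)=-z/8+O(z^3)$, Lemma \ref{base}(iii) and \eqref{Psi} give
\[
W^2S_W\to-8\int(\zeta\cdot x)\,e^{-\zeta\cdot x}xx^\top\nu(dx)=8\Gamma .
\]
So \eqref{Texp} yields $\gamma^{-2}W^6\,\cT_j\to16\chi\ne0$, as first $\gamma\to0$ and then $W\to\infty$. The torques are equal by permutation symmetry. Fixing $W$ large and then $\gamma$ small completes the proof of Proposition \ref{design}. \qed

\subsection{Adding an arbitrary potential}

From now on $\pi_0$ and $m^*$ are fixed, and $\omega=\cT_1/|w^\circ|^2\ne0$. We have $g^\theta(x)=G(R_\theta w^*\cdot x)$, where $G$ is analytic, bounded and strictly increasing. In particular the functions $g^\theta$ are pairwise distinct on the unit ball.

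\begin{lemma}\label{dense}
For every $U\in C^1(\T^n)$ and $\varepsilon'>0$ there are $\alpha\in(0,1]$ and a finitely supported $\pi_1$ such that, for all $\tau\le1$, the distribution $\pi_\tau=(1-\alpha\tau)\pi_0+\alpha\tau\pi_1$ satisfies
\[
\sup_\theta\big|\nabla_\theta\cE_{\pi_\tau}(m_\theta)-\tau\nabla U(\theta)\big|\le\varepsilon'\tau .
\]
\end{lemma}

\begin{proof}
Write $G=\tilde G\circ\sigma$. The function $\tilde G$ is strictly concave on $(0,1)$, because the upper weights are positive and $\sigma$ is increasing and strictly concave on $(0,\infty)$. Since $\sigma(-z)=1-\sigma(z)$, the even part of $G$ is not constant. Neither is the odd part. Both are bounded and analytic, so $G^{(l)}(0)\ne0$ for infinitely many $l$ of each parity.

Differentiating in $x$ at $0$ shows that the $C^1$-closed span of the functions $\theta\mapsto g^\theta(x)$, $x\in\R^d$, contains all homogeneous polynomials in $R_\theta w^*$ of these degrees. Since $|R_\theta w^*|$ is constant, it contains all polynomials in $R_\theta w^*$, and hence all trigonometric polynomials in $\theta$.

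So $U$ is approximated in $C^1$ by a finite sum $\sum_{i\le I}c_ig^\theta(x_i)$. Let $\pi_1$ be uniform on the points $(x_i,-Ic_i/\alpha)$. Up to a constant,
\[
\tau^{-1}\cE_{\pi_\tau}(m_\theta)=\sum_ic_ig^\theta(x_i)+\frac\alpha{2I}\sum_ig^\theta(x_i)^2 .
\]
It remains to take $\alpha$ small.
\end{proof}

\subsection{A constant torque and a potential produce every vector field}

\begin{lemma}\label{avg}
Let $\omega\ne0$, let $F$ be a smooth vector field on $\T^{n-1}$, and let $\varepsilon>0$. There are $U\in C^\infty(\T^n)$, $\kappa>0$ and a smooth map $X:\T^n\to\T^{n-1}$, within $\varepsilon$ of $\theta\mapsto(\theta_j-\theta_n)_{j<n}$, such that on all of $\T^n$
\[
\big|DX\,(\omega\mathbf 1-\nabla U)-\kappa F(X)\big|\le\kappa\varepsilon/2,\qquad\mathbf 1=(1,\dots,1).
\]
\end{lemma}

\begin{proof}
We use first-order averaging. For a large integer $M$, put $\xi_j=\theta_j-\theta_n$ for $j<n$, and $\phi=M\sum_j\theta_j$. Take $U=M^{-1}\Phi(\xi,\phi)$ with $\Phi$ smooth on $\T^{n-1}\times\T$. Along $\dot\theta=\omega\mathbf 1-\nabla U$,
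\[
\dot\xi=-M^{-1}\mathsf B\nabla_\xi\Phi,\qquad\dot\phi=nM(\omega-\partial_\phi\Phi),\qquad\mathsf B=I+\mathbf 1\mathbf 1^\top .
\]

The $j$-th unit vector equals $\cos\xi_j\nabla\sin\xi_j-\sin\xi_j\nabla\cos\xi_j$. So we can write $-\mathsf B^{-1}F=\sum_{l=1}^{2n-2}f_l\nabla h_l$ with smooth functions $f_l,h_l$ on $\T^{n-1}$. For a small $\beta>0$, set
\[
\Phi=\beta\,\Phi_1+\frac{\beta^2}2\sum_lf_lh_l,\qquad\Phi_1=\sum_l\Big(h_l\cos l\phi+\frac\omega lf_l\sin l\phi\Big).
\]
Let $\langle\cdot\rangle$ be the average over $\phi$ with weight proportional to $|\omega-\partial_\phi\Phi|^{-1}$. Relative to the uniform probability measure, this weight is $1+\beta\partial_\phi\Phi_1/\omega+O(\beta^2)$. The uniform average of $\nabla_\xi\Phi_1$ is zero, and that of $\partial_\phi\Phi_1\nabla_\xi\Phi_1$ is $\frac\omega2\sum_l(f_l\nabla h_l-h_l\nabla f_l)$. Hence
\[
\langle\nabla_\xi\Phi\rangle=\beta^2\sum_lf_l\nabla h_l+O(\beta^3),\qquad\text{that is,}\qquad-\mathsf B\langle\nabla_\xi\Phi\rangle=\beta^2\big(F+O(\beta)\big).
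\]
Fix $\beta$ so that the last $O(\beta)$ is at most $\varepsilon/4$.

By the choice of the weight, the equation
\[
n(\omega-\partial_\phi\Phi)\,\partial_\phi\mathsf h=\mathsf B\big(\nabla_\xi\Phi-\langle\nabla_\xi\Phi\rangle\big)
\]
has a smooth periodic solution $\mathsf h(\xi,\phi)$, which does not depend on $M$. Put $X=\xi+M^{-2}\mathsf h$ and $\kappa=\beta^2/M$. Then $\dot X=-M^{-1}\mathsf B\langle\nabla_\xi\Phi\rangle+O(M^{-3})$ and $X=\xi+O(M^{-2})$. The lemma follows for large $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $U$, $X$ and $\kappa$ from Lemma \ref{avg}. Apply Lemma \ref{dense} to $|w^\circ|^2U$, with $\varepsilon'=|w^\circ|^2\kappa\varepsilon/(4\sup\|DX\|)$. Choose $\mathcal B$ with the supports of $\pi_0$ and $\pi_1$ in its interior.

For each $\tau$, consider the training sets in the interior of $\mathcal B$ at $1$-Wasserstein distance less than $\tau^2$ from $\pi_\tau$. For a large enough sample size they form a nonempty open set, and each of them is admissible. Proposition \ref{slow} with $\delta=\sqrt\tau$ gives \eqref{close} and
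\[
\big|\tau^{-1}\dot\theta_t-\big(\omega\mathbf 1-\nabla U(\theta_t)\big)\big|\le\frac{\kappa\varepsilon}{4\sup\|DX\|}+K\big(\sqrt\tau+e^{-ct}\big),\qquad t\ge0 .
\]
Choose $\tau_0$ small and $t_0$ large so that, for $\tau\le\tau_0$ and $t\ge t_0$, the second term is at most the first. Then \eqref{follow} follows from Lemma \ref{avg}. On $[0,t_0]$ the path moves by $O(\tau)$, and it starts within $K\sqrt\tau$ of $\theta^\circ$.
\end{proof}

\section{Conclusions and future work}\label{S7}

For one hidden layer, noise makes mean field training converge. For two or more, the same noise leaves the layers at different temperatures, and arbitrarily weak noise can drive the predictions along any smooth vector field forever. A convergence theorem for noisy training of deep mean field networks must therefore restrict the data, the initialization or the hyperparameters, or use a different noise.

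Several questions remain. First, we do not know whether a fixed data set can sustain oscillations for all small $\lambda$ and $\tau$ simultaneously. Second, odd activations such as $\tanh$ give each neuron two symmetric wells, so (S2) fails and the argument would have to control transitions between them. Third, it would be useful to find a noise, perhaps correlated along the rows and columns of the hidden matrices, that keeps all weights of order one and restores a free energy.

\appendix
\section{The infinite-width limit, Lemma \ref{lln}}

Here constants may depend on $T$. Inputs range over a compact set that contains the test point and the inputs of $\pi$.

\subsection{Stability, existence and uniqueness}\label{A1}

Let $\Theta$ and $\hat\Theta$ be parameters on the same index spaces. Suppose that fields $\hat Z^\ell,\hat V^\ell,\hat g$ satisfy \eqref{forward}--\eqref{backward} for $\hat\Theta$, except for errors in the equations containing an average. Let $\mathsf e$ be the sum of the $L^2$ norms of these errors, and let $\hat b$ be formed from these fields. Assume that $\|\Theta\|$, $\|\hat\Theta\|$, $|\hat g|$ and $\sup|\hat V^\ell|$ for $\ell<L$ are at most $K'$. Then, for every $M\ge1$ and with $K=K(K')$,
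\begin{equation}\label{stab}
\begin{gathered}
|g-\hat g|\le K\big(\|\Theta-\hat\Theta\|+\mathsf e\big),\\
\|b-\hat b\|\le KM\big(\|\Theta-\hat\Theta\|+\mathsf e\big)+K\big\|\hat C\,1_{|\hat C|>M}\big\|_2 .
\end{gathered}
\end{equation}
Indeed, a forward induction with the Cauchy--Schwarz inequality bounds $\|Z^\ell-\hat Z^\ell\|_2$ and $|g-\hat g|$. In the backward induction, write
\[
D^\ell-\hat D^\ell=(V^\ell-\hat V^\ell)\sigma'(Z^\ell)+\hat V^\ell\big(\sigma'(Z^\ell)-\sigma'(\hat Z^\ell)\big).
\]
The factor $\hat V^\ell$ is bounded except when $\ell=L$, and in that case we split according to whether $|\hat C|\le M$.

Let $O_t$ be as in Section \ref{S5}. The variable $O^*=\sup_{t\le T}|O_t|$ has Gaussian tails. For any solution of \eqref{limit}, the bound $|g|\le\E_L|C|$ and Gronwall's inequality give $|C_t|\le K+|O_t|$. Hence $|W^L|\le K(1+O^*)$, and $V^{L-1}$ is bounded. Descending through the layers, $W^\ell$ and $V^\ell$ are bounded for all $\ell<L$, and so is $\int rD^1x\,d\pi$.

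By \eqref{stab} with $\mathsf e=0$, two solutions satisfy
\[
\sup_{t\le T}\|\Theta_t-\hat\Theta_t\|\le e^{KM}\big(\|\Theta_0-\hat\Theta_0\|+Ke^{-cM^2}\big)\qquad\text{for all }M\ge1 .
\]
This gives uniqueness and continuous dependence on the initial condition.

For existence, write \eqref{limit} in variation-of-constants form and clip $O_t$ to $[-M,M]$. After the Ornstein--Uhlenbeck parts of $w$ and $C$ are subtracted, the equations are locally Lipschitz in the supremum norm. Picard iteration and the bounds above give an adapted solution $\Theta^{(M)}$ on $[0,T]$. By \eqref{stab}, $\sup_t\|\Theta_t^{(M+1)}-\Theta_t^{(M)}\|\le Ke^{KM-cM^2}$. These bounds are summable over integers $M$, and by \eqref{stab} again the limit solves \eqref{limit}.

\subsection{Convergence}

Realize the variables $\sqrt\eta\,\xi_k$ as increments of independent Brownian motions. The initial value and the Brownian path of the $j$-th first-layer neuron form a sample $\omega_1^j$ from $\Omega_1$. Similarly, the last layer provides samples $\omega_L^i$ from $\Omega_L$. In the middle layers $\omega_\ell^i$ is the single point of $\Omega_\ell$. Define a finite network by
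\[
\hat w_t^j=w_t(\omega_1^j),\qquad\hat C_t^i=C_t(\omega_L^i),\qquad\hat W_t^{\ell,ij}=W_t^\ell(\omega_\ell^i,\omega_{\ell-1}^j)+\Xi_t^{\ell,ij}.
\]
Here $\Xi^{\ell,ij}$ is the Ornstein--Uhlenbeck process with rate $\lambda$ that is driven by the noise of that weight and starts from its initial value minus its mean. These processes are centered, independent of one another, and independent of the samples.

Let $\hat Z^\ell,\hat V^\ell,\hat g,\hat b$ be the fields of the limit system evaluated at the samples. Then $\hat\Theta$ has the same initial value and the same noise as \eqref{sgd}, and its drift is $\int\hat b\,d\pi-\lambda\hat\Theta$. In each average of \eqref{forward}--\eqref{backward}, condition on the sample of the neuron whose field is being computed, if there is one. The summands are then i.i.d., with the correct mean and integrable conditional variance. Thus $\E[\mathsf e^2]\le K/\min_\ell N_\ell$, uniformly in $t\le T$ and $x$.

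By Markov's inequality, $\sup_{t\le T}\|\hat\Theta_t\|\le K'-1$ outside an event whose probability tends to zero as $K'\to\infty$, uniformly in the widths. Stop \eqref{sgd} when $\|\Theta_k\|$ exceeds $K'$. Before that time, $\Theta_k-\hat\Theta_{k\eta}$ is the sum of three terms.
\begin{itemize}
\item The accumulated difference of the $\pi$-averaged drifts, which is controlled by \eqref{stab}.
\item The martingale due to sampling $(x_k,y_k)$. Its increments have norm at most $K\eta$, so its maximum is $O(\sqrt\eta)$ in $L^2$ by Doob's inequality.
\item The Riemann-sum error for the drift of $\hat\Theta$. It tends to zero in $L^1$ as $\eta\to0$, because each entry of that drift is mean-square continuous and has a law that does not depend on the widths.
\end{itemize}
On the event $\sup_t\|\hat\Theta_t\|\le K'-1$, Gronwall's inequality bounds the expected maximum of $\|\Theta_k-\hat\Theta_{k\eta}\|$, up to the stopping time, by $e^{KM}(o(1)+Ke^{-cM^2})$. Let the widths tend to infinity and $\eta\to0$, then let $M\to\infty$, and then $K'\to\infty$. We find that $\max_{k\le T/\eta}\|\Theta_k-\hat\Theta_{k\eta}\|\to0$ in probability.

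It remains to pass to the outputs. By \eqref{stab}, the true output of the finite network $\hat\Theta_t$ converges to $g_t(x)$ in probability for each $t$. The output is a Lipschitz function of the parameters on bounded sets. Moreover $\E\sup_{|t-t'|\le h}\|\hat\Theta_t-\hat\Theta_{t'}\|^2\to0$ as $h\to0$, uniformly in the widths. So the convergence is uniform on $[0,T]$, and it transfers to $g^N_{\lfloor t/\eta\rfloor}(x)$. \qed

\end{document}
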